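# The Error Floor of Decentralized Adversarial Training: Exact Order and Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adversarial training usually relies on perturbations that only approximate the worst case. Existing guarantees for networks of agents therefore contain an error floor that survives as the step size $\mu$ vanishes. It is $O(\epsilon)$ in strongly-convex environments and $O(\epsilon^2)$ in non-convex ones, where $\epsilon$ is the perturbation radius. This work determines the exact worst-case order of the floor for diffusion and consensus with the single-step attacks FGM and FGSM. Under Lipschitz gradients it is $\epsilon^2$. If the loss has $s>2$ derivatives in its input and the features have a suitably bounded density, it is $\epsilon^{\min\{s,\,4-2/(s-1)\}}$. We also remove the floor without these extra conditions, using at most three loss queries per sample on average. The remaining error is $O(\mu+\epsilon^2\mu^{2/(M+2)})$ for $M$-dimensional features. For strongly-convex losses, the resulting rate is optimal among all algorithms up to a logarithm.

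**Index Terms**—Adversarial training, diffusion, consensus, fast gradient method, error floor, lower bounds.

## I. Introduction

Small perturbations of the input can change the decision of a trained model. Adversarial training defends against them by minimizing the worst loss over a ball around each sample [1], [2]. Since the worst perturbation is rarely computable, it is often replaced by the maximizer of the linearized loss, as in the fast gradient method (FGM) and the fast gradient sign method (FGSM).

Cao, Rizk, Vlaski, and Sayed [3] extended this approach to agents that cooperate over a graph. With approximate attacks, their Theorem 2 gives a mean-square error of $O(\mu)+O(\epsilon)$ for strongly-convex losses. Their Theorem 4 bounds the squared gradient of the Moreau envelope by $O(1/(\mu N))+O(\mu)+O(\epsilon^2)$ for non-convex losses. However, training on clean samples also achieves a floor of $O(\epsilon^2)$. These guarantees thus leave open whether the attack brings the network any closer to the robust model.

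The closest study of this question is by Ostrovskii, Barazandeh, and Razaviyayn [4], who treat a single min-max problem with a small maximization domain. In our notation, Taylor surrogates of orders zero and one both have floor $\epsilon^2$, order $j\ge2$ has floor $\epsilon^{j+1}$, and these orders are tight. Their algorithm for reaching $\epsilon^3$ requires higher derivatives and a Euclidean ball. Other analyses assume strong concavity in the perturbation [5], [6] or a maximization oracle [7]. Luo et al. [8] obtain consistency by covering the perturbation set ever more finely, at a growing cost per iteration. We show that averaging over continuous data lets a first-order attack reach and pass $\epsilon^3$, and that consistency is possible at bounded expected cost per sample.

Several of our tools are borrowed. We use the Moreau envelope as in [9], treat inexact gradients in the spirit of [10], [11], and couple the centroid with the network disagreement as in [3], [12]. Attacking only some of the samples appears in [13], and our reweighting is a simple case of randomized debiasing [14]. The geometric arguments use zonoids [15], local polynomial approximation in the manner of [16], and a Remez-type inequality [17]. Hiding bumps from an oracle is classical [18].

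This paper makes three contributions.

(1) We bound the floor of the unmodified algorithms of [3] by $O(\epsilon^{\theta(s)})$, where
$$
\theta(s)=\begin{cases}s,&2\le s\le3,\\[2pt] 4-\dfrac{2}{s-1},&s>3.\end{cases}\tag{1}
$$
The case $s=2$ needs no assumption beyond those of [3] and is the easy one. The main work concerns $s>2$.

(2) Without additional assumptions, we give a variant whose error vanishes with $\mu$ for every fixed $\epsilon$.

(3) We prove that the exponent (1) is exact for every $s$. A second lower bound applies to all algorithms. It shows that the variant is rate-optimal for strongly-convex losses, up to a logarithm. It also shows that, for $s\le3$, improving on the order of the single-step floor takes exponentially many queries.

The table lists the error that remains in addition to $O(\mu)$ and the transient.

| Environment | [3] | Single-step attack (tight) | New variant |
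|---|---|---|---|
| Strongly-convex | $\epsilon$ | $\epsilon^{\theta(s)}$ | $\epsilon^2\mu^{2/(M+2)}$ |
| Convex (excess risk) | exact attacks only | $\epsilon^{\min\{s,3\}}$ | $\epsilon^2\mu^{2/(M+2)}$ |
| Non-convex | $\epsilon^2$ | $\epsilon^{\theta(s)}$ | $\epsilon^2\mu^{2/(M+2)}$ |

## II. Foundations and Approach

### A. Problem formulation

At every iteration, each of $K$ agents draws samples $(\boldsymbol x_k,\boldsymbol y_k)$ from its own distribution, independently of the past. Features lie in $\mathbb R^M$ and models in $\mathbb R^D$. Let $\mathcal B_k=\{\delta:\|\delta\|_{p_k}\le\epsilon_k\}$ and $\epsilon=\max_k\epsilon_k\le1$. Every perturbation then has Euclidean norm at most $r=\sqrt M\epsilon$. The network minimizes
$$
J(w)=\sum_{k=1}^K\pi_kJ_k(w),\qquad J_k(w)=\mathbb E f_k(w;\boldsymbol x_k,\boldsymbol y_k),\qquad f_k(w;x,y)=\max_{\delta\in\mathcal B_k}Q_k(w;x+\delta,y).
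$$
The clean risks $J_k^o(w)=\mathbb EQ_k(w;\boldsymbol x_k,\boldsymbol y_k)$ are assumed finite, and $J^o=\sum_k\pi_kJ_k^o$. A *query* returns the value and the gradients of one $Q_k$ at one point $(w,x,y)$.

### B. Algorithm development

An *attack* is a measurable rule $\widehat\delta_k(w;x,y)\in\mathcal B_k$. Fix $\rho\in(0,1]$ and give each sample an independent Bernoulli variable $\boldsymbol\xi$ of mean $\rho$. Let $\boldsymbol q_{k,n}$ be the mini-batch average, at $w=\boldsymbol w_{k,n-1}$, of
$$
\nabla_wQ_k(w;\boldsymbol x_k,\boldsymbol y_k)+\frac{\boldsymbol\xi}{\rho}\Big[\nabla_wQ_k(w;\boldsymbol x_k+\widehat\delta_k,\boldsymbol y_k)-\nabla_wQ_k(w;\boldsymbol x_k,\boldsymbol y_k)\Big].\tag{2}
$$
The attack is computed only when $\boldsymbol\xi=1$. Starting from deterministic models, the agents run
$$
\boldsymbol w_{k,n}=\sum_\ell[A]_{\ell k}\boldsymbol w_{\ell,n-1}-\mu\sum_\ell[A_2]_{\ell k}\boldsymbol q_{\ell,n},\tag{3}
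$$
where $A_2=A$ gives diffusion and $A_2=I$ gives consensus. We study two instances of (3).

**Single-step training** is the method of [3]. It takes $\rho=1$ and
$$
\widehat\delta_k\in\operatorname*{argmax}_{\delta\in\mathcal B_k}\ \delta^{\mathsf T}\nabla_xQ_k(w;x,y),\tag{4}
$$
with ties broken arbitrarily. This is FGM for $p_k=2$ and FGSM for $p_k=\infty$.

**Intermittent training** runs a thorough attack on a small fraction of the samples. Set
$$
m=\lfloor\mu^{-1/(M+2)}\rfloor,\qquad\rho=m^{-M}.\tag{5}
$$
Divide $[-\epsilon_k,\epsilon_k]^M$ into $m^M$ equal cubes with centers $c_i$. The attack maximizes, over $i$ and $\delta\in\mathcal B_k$, the quadratic models used in [8]:
$$
\ell_i(\delta)=Q_k(w;x+c_i,y)+\nabla_xQ_k(w;x+c_i,y)^{\mathsf T}(\delta-c_i)-\tfrac L2\|\delta-c_i\|^2.
$$
Each model is maximized by one projection onto $\mathcal B_k$. The expected number of queries per sample is at most $1+\rho(m^M+1)\le3$. Rare attacks suffice because the bracket in (2) is only of size $O(\epsilon)$.

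The first three assumptions below hold throughout.

**Assumption 1 (Connectivity).** The matrix $A$ is nonnegative, primitive, and left-stochastic, and $\pi$ is its Perron vector: $A\pi=\pi$ and $\mathbb 1^{\mathsf T}\pi=1$. □

**Assumption 2 (Lipschitz gradients).** The gradient $\nabla_wQ_k$ is $L$-Lipschitz in $w$ and in $x$, and $\nabla_xQ_k$ is $L$-Lipschitz in $x$. □

**Assumption 3 (Gradient growth).** For all $k$ and $w$,
$$
\mathbb E\|\nabla_wQ_k(w;\boldsymbol x_k,\boldsymbol y_k)\|^2\le\sigma^2\big(1+\|\nabla J^o(w)\|^2\big).\qquad\square
$$

Assumption 3 relaxes the conditions of [3]. It follows from the bounded gradients and noise of their non-convex analysis. It also follows from their smoothness and bounded-disagreement conditions, given the finite data moments that enter their constants. For strongly-convex losses it holds as soon as the left side is finite at one $w$, because $\|\nabla J^o\|$ grows linearly.

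The next assumption is needed only for exponents above two. For $\beta>0$ and $d=\lceil\beta\rceil-1$, define, in the operator norm,
$$
[F]_\beta=\sup_{x\ne x'}\frac{\|\nabla^dF(x)-\nabla^dF(x')\|}{\|x-x'\|^{\beta-d}}.
$$

**Assumption 4 (Regularity of order $s$).** Nothing is required when $s=2$. When $s>2$, we require $2\le p_k\le\infty$ and the following, for all $k,w,y$:

(i) $[Q_k(w;\cdot,y)]_s\le H$.

(ii) Given $\boldsymbol y_k=y$, the feature $\boldsymbol x_k$ has a density bounded above by a $C^1$ function $\bar p$ with $\int\bar p+\int|\partial_j\bar p|\le V$ for every coordinate $j$. □

Condition (ii) covers bounded densities with bounded support, as well as arbitrary data observed in Gaussian noise. The input gradient may vanish, and no concavity is assumed.

The constants $C$ and those in $O(\cdot)$ depend on the fixed parameters in the hypotheses, and polynomially on $M$. They do not depend on $\mu,\epsilon,\rho,D$, or the number of iterations. "Sufficiently small $\mu$" means $\mu\le1/C$. Constants in transient terms also depend on the initial disagreement and on the initial distance or risk gap.

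### C. Accuracy of the attacks

An attack can be good because it lies near a maximizer, or because its loss is nearly maximal. Reaching (1) requires combining the two notions.

We call an attack **$(b,\eta)$-accurate** if, for every $k$ and $w$, each sample admits some $\delta'\in\mathcal B_k$ with
$$
\|\delta'-\widehat\delta_k\|\le\boldsymbol b,\qquad f_k(w;\boldsymbol x_k,\boldsymbol y_k)-Q_k(w;\boldsymbol x_k+\delta',\boldsymbol y_k)\le\boldsymbol\eta,\tag{6}
$$
where $\boldsymbol b$ and $\boldsymbol\eta$ are random variables with means at most $b$ and $\eta$. The next two lemmas are proved in Appendices A and B.

**Lemma 1 (Single-step attack).** Every attack is $(2r,0)$-accurate. Under Assumption 4, the attack (4) is $(0,C\epsilon^{\min\{s,3\}})$-accurate. It is also $(b,\eta)$-accurate for a pair with $b^2+\eta\le C\epsilon^{\theta(s)}$. □

**Lemma 2 (Grid attack; compare [8, Theorem 1]).** The attack of intermittent training is $(0,Lr^2/m^2)$-accurate. □

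The exponent (1) has an informal explanation. A loss that oscillates at wavelength $h\ge\epsilon$ has curvature at most of order $h^{s-2}$, and a fraction $\epsilon/h$ of the samples lies within reach of a crest. On average, the attack then errs by $\epsilon^2/h$ in position and by $\epsilon^3h^{s-3}$ in value. The learner pays the smaller of $(\epsilon^2/h)^2$ and $\epsilon^3h^{s-3}$, and the worst $h$ gives $\epsilon^{\theta(s)}$.

Our convergence bounds involve the attack only through
$$
\mathcal E=\mu\,(1+\epsilon^2/\rho)+b^2+\eta.\tag{7}
$$

## III. Analysis in (Strongly-)Convex Environments

The theorems in this section and the next hold for diffusion and consensus, and for every agent $k$. Their proofs are in Appendix C.

### A. The strongly-convex case

**Theorem 1 (Mean-square error).** Let each $Q_k$ be $\nu$-strongly convex in $w$, let $w^\star$ minimize $J$, and fix $\alpha\in(0,2)$. For sufficiently small $\mu$ and any $(b,\eta)$-accurate attack,
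$$
\mathbb E\|\boldsymbol w_{k,n}-w^\star\|^2\le O\big((1-\alpha\nu\mu)^n\big)+O(\mathcal E).
$$
In particular, the last term is

(a) $O(\mu+\epsilon^{\theta(s)})$ for single-step training under Assumption 4;

(b) $O(\mu+\epsilon^2\mu^{2/(M+2)})$ for intermittent training. □

Part (a) with $s=2$ and part (b) both improve [3, Theorem 2] under weaker hypotheses.

For $s>2$, part (a) separates adversarial training from clean training. The zero attack has floor $O(\epsilon^2)$ by Lemma 1, and regularity does not reduce it. For example, if $Q=\frac12w^2+(w+1)x$ and $\boldsymbol x$ is standard Gaussian, the clean minimizer is $0$ while $w^\star=-\epsilon$.

In part (b), choosing $\alpha=1$ and $\mu=\log N/(\nu N)$ gives, after a large number $N$ of iterations, the error
$$
O\Big(\frac{\log N}{N}+\epsilon^2\Big(\frac{\log N}{N}\Big)^{2/(M+2)}\Big).\tag{8}
$$
The second term decays slowly in high dimension. Theorem 5 shows that this is unavoidable.

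### B. The convex case

**Theorem 2 (Excess risk).** Let each $Q_k$ be convex in $w$, and let $J$ have a minimizer $w^\star$. For sufficiently small $\mu$ and any $(0,\eta)$-accurate attack,
$$
\frac1N\sum_{n=0}^{N-1}\mathbb EJ(\boldsymbol w_{k,n})-J(w^\star)\le O\Big(\frac1{\mu N}\Big)+O(\mathcal E).
$$
The last term is $O(\mu+\epsilon^{\min\{s,3\}})$ for single-step training under Assumption 4, and $O(\mu+\epsilon^2\mu^{2/(M+2)})$ for intermittent training. □

Unlike [3, Theorem 3], this result does not need the worst perturbation to be unique or available.

## IV. Analysis in Non-Convex Environments

By Assumption 2, the risk $J$ is $L$-weakly convex. As in [3], we set $\gamma=1/(2L+1)$ and use the Moreau envelope
$$
J_\gamma(w)=\min_z\Big\{J(z)+\frac1{2\gamma}\|z-w\|^2\Big\}.
$$
The minimizer $\widehat z(w)$ is unique and $2$-Lipschitz in $w$. Moreover, $\nabla J_\gamma(w)=(w-\widehat z(w))/\gamma$ is a subgradient of $J$ at $\widehat z(w)$; see [9].

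**Theorem 3 (Near-stationarity).** Let $J$ be bounded below. For sufficiently small $\mu$ and any $(b,\eta)$-accurate attack,
$$
\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla J_\gamma(\boldsymbol w_{k,n})\|^2\le O\Big(\frac1{\mu N}\Big)+O(\mathcal E).
$$
The last term is $O(\mu+\epsilon^{\theta(s)})$ for single-step training under Assumption 4, and $O(\mu+\epsilon^2\mu^{2/(M+2)})$ for intermittent training. □

For data satisfying Assumption 4(ii), the floor $\epsilon^2$ of [3, Theorem 4] thus becomes $\epsilon^3$ when the input Hessian is Lipschitz. The exponent approaches four for smoother losses.

Accuracy of the form $(0,\eta)$ passes to any attack with a larger loss. Hence, in all three environments, the floor $O(\epsilon^{\min\{s,3\}})$ also holds for multi-step attacks that return the better of their own output and (4).

## V. Lower Bounds

In this section, all agents share one loss, one data distribution, and the radius $\epsilon$. The first result, proved in Appendix D, shows that the single-step exponents are exact.

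**Theorem 4 (Exact order of the floor).** Fix $s\ge2$. There are constants $L,\sigma,H,V,c>0$, depending only on $s$, such that the following holds for all small $\epsilon$ and all networks and norms allowed by the assumptions.

(a) On some $1$-strongly convex instance satisfying Assumptions 1–4, single-step training obeys
$$
\liminf_{\mu\to0}\ \liminf_{n\to\infty}\ \mathbb E\|\boldsymbol w_{k,n}-w^\star\|^2\ge c\,\epsilon^{\theta(s)}.
$$
The same bound holds for $\mathbb E\|\nabla J_\gamma(\boldsymbol w_{k,n})\|^2$.

(b) On some convex instance satisfying Assumptions 1–4, the same limit of the excess risk is at least $c\,\epsilon^{\min\{s,3\}}$.

(c) If Assumption 4(ii) is dropped, then (a) holds with $\epsilon^2$ in place of $\epsilon^{\theta(s)}$. □

The second result, proved in Appendix E, applies even to centralized algorithms that know the data distribution.

**Theorem 5 (Limit for all algorithms).** Fix $s\ge2$, $M,N\ge1$, $\epsilon\in(0,1]$, $p_k\ge2$, and any feature distribution. There is a family of $\frac12$-strongly convex instances with $\|w^\star\|\le1$ and model dimension $D\le2^{s+5}N^{s/(M+s)}$ that satisfy Assumptions 2, 3, and 4(i) with constants depending only on $s$. For any randomized algorithm making at most $N$ queries in expectation, some member of the family forces its output $\widehat{\boldsymbol w}$ to satisfy
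$$
\mathbb E\|\widehat{\boldsymbol w}-w^\star\|^2\ge2^{-s-12}\,\epsilon^sN^{-s/(M+s)}.\qquad\square
$$

For $s=2$, and for a fixed network, batch size, and $M$, this matches the dominant term of (8) up to a logarithm.

For $N\le2^M$, the bound is at least $2^{-2s-12}\epsilon^s$, even when the features have a density. When $s\le3$, single-step training reaches $\mathrm{poly}(M)\,\epsilon^s$ with $\mathrm{poly}(M,1/\epsilon)$ queries. In that range, no method with fewer than $2^M$ queries improves its floor by more than a polynomial factor in $M$.

## VI. Conclusion

We determined the exact order of the error floor of single-step adversarial training over graphs in strongly-convex, convex, and non-convex environments. We also showed that occasional thorough attacks remove the floor at bounded expected cost. Because our constants grow polynomially with $M$, the single-step bounds are informative for small radii. Open questions include the best dependence on $M$, the range $p_k<2$ when $s>2$, and whether a polynomial-time attack attains $\epsilon^s$ for $s>3$.

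## Appendix A. An Estimate for Zero Crossings

The attack (4) can fail only where a directional derivative of the loss vanishes near the sample. The next lemma says that such zeros are either rare or flat.

**Lemma 3 (Steep zeros are rare).** Let $\phi\in C^1(\mathbb R^M)$ satisfy $|\partial_j\phi|\le L$ and $[\partial_j\phi]_\beta\le H$ for all $j$, where $\beta>0$. Let $\boldsymbol x$ have a density as in Assumption 4(ii), and put $\mathcal K=[-\epsilon,\epsilon]^M$. Define
$$
\lambda(x)=\max_j\max_{x+\mathcal K}|\partial_j\phi|
$$
if $\phi$ has a zero in $x+\mathcal K$, and $\lambda(x)=0$ otherwise. Then
$$
\mathbb P(\lambda(\boldsymbol x)>t)\le C\epsilon\,t^{-1/\beta}\quad\text{for all }t>0.\tag{9}
$$
If $\beta=1$, then also $\mathbb E\lambda(\boldsymbol x)\le C\epsilon$. □

*Proof.* Let $d=\lceil\beta\rceil-1$. The inequality of [17] states that, for a polynomial $P$ of degree at most $d$, a convex body $U\subset\mathbb R^M$, and a subset $E\subset U$ of positive measure,
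$$
\sup_U|P|\le(4M|U|/|E|)^d\sup_E|P|.
$$
With $c=\frac12(8M)^{-d}$, it follows that $|P|\ge c\sup_U|P|$ on at least half of $U$. In one dimension this gives, for every interval $I$,
$$
\int_I|P|\ge\tfrac14\,8^{-d}\,|I|\max_I|P|.\tag{10}
$$

*Step 1: Reduction to a pointwise event.* Set $t_0=4H(\sqrt M\epsilon)^\beta/c$ and $\omega=4M\epsilon/c$, and define
$$
X_j(z)=|\partial_j\phi(z)|\;\mathbb 1\{|\phi(z)|\le\omega|\partial_j\phi(z)|\}.
$$
Suppose that $\lambda=\lambda(x)\ge t_0$, and let $j$ attain the maximum. On $x+\mathcal K$, the function $\partial_j\phi$ differs from its degree-$d$ Taylor polynomial at $x$ by at most $c\lambda/4$. Therefore, on at least half of the cube,
$$
|\partial_j\phi|\ge c(\lambda-c\lambda/4)-c\lambda/4\ge c\lambda/2.
$$
Whenever the cube contains a zero of $\phi$, we also have
$$
|\phi|\le2M\epsilon\,\lambda(x)\quad\text{on }x+\mathcal K.\tag{11}
$$
Hence $X_j\ge c\lambda/2$ on at least half of the cube.

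Let $\boldsymbol z$ be $\boldsymbol x$ plus an independent uniform point of $\mathcal K$. We obtain, for $t\ge t_0$,
$$
\mathbb P(\lambda>t)\le2\sum_j\mathbb P\big(X_j(\boldsymbol z)\ge ct/2\big),\qquad\mathbb E\lambda\le t_0+\frac4c\sum_j\mathbb EX_j(\boldsymbol z).\tag{12}
$$
Convolution preserves Assumption 4(ii). From now on, $\bar p$ denotes the majorant for $\boldsymbol z$.

*Step 2: The tail bound.* Since $X_j\le L$, fix $0<t\le L$. Cut each line parallel to the $j$th axis into intervals $I$ of length $h=(t/(3H))^{1/\beta}$. Primes denote derivatives along the line. On each $I$, some polynomial $P$ of degree at most $d$ satisfies $|\phi'-P|\le t/3$.

The set $\{X_j\ge t\}\cap I$ lies in $\{|P|\ge2t/3\}\cap I$, which consists of at most $2d+1$ intervals. On each of these, $\phi'$ has constant sign and $\frac12|P|\le|\phi'|\le\frac32|P|$. If $z<z'$ are two points of one such interval with $X_j\ge t$, then
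$$
\tfrac12\int_z^{z'}|P|\le|\phi(z')-\phi(z)|\le\omega\big(|\phi'(z)|+|\phi'(z')|\big)\le3\omega\max_{[z,z']}|P|.
$$
By (10), $z'-z\le24\cdot8^d\omega$. Thus $\{X_j\ge t\}\cap I$ has length at most $C\epsilon$.

Now use $\sup_I\bar p\le h^{-1}\int_I\bar p+\int_I|\bar p'|$, sum over $I$, and integrate over the lines. This gives
$$
\mathbb P(X_j(\boldsymbol z)\ge t)\le C\epsilon V(1+1/h)\le C\epsilon t^{-1/\beta}.
$$
Together with (12), this proves (9) for $t\ge t_0$. For $t<t_0$, inequality (9) is trivial, because $\epsilon t_0^{-1/\beta}\ge1/C$.

*Step 3: The case $\beta=1$.* Along a line, put $u=\phi/\omega$ and $v=\phi'$. For $\kappa>0$, the function $F=uv/\sqrt{u^2+v^2+\kappa}$ is locally Lipschitz and bounded by $L$. Almost everywhere,
$$
F'=\frac{v^2(v^2+\kappa)/\omega+u(u^2+\kappa)v'}{(u^2+v^2+\kappa)^{3/2}}\ge\frac{v^4}{\omega(u^2+v^2+\kappa)^{3/2}}-H.
$$
Multiply by $\bar p$ and integrate by parts. The boundary terms vanish on almost every line, since $\bar p$ and $\bar p'$ are integrable there. Integrating over the lines gives
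$$
\int\frac{v^4\,\bar p}{(u^2+v^2+\kappa)^{3/2}}\le\omega(H+L)V.
$$
Let $\kappa\downarrow0$ and restrict the integral to $\{|u|\le|v|\}$. We get $\mathbb EX_j(\boldsymbol z)\le2^{3/2}\omega(H+L)V$, and (12) completes the proof. ∎

## Appendix B. Proofs of Lemmas 1 and 2

Fix $k,w,y$. Write $Q(x)=Q_k(w;x,y)$ and $g=\nabla Q$, and let $\delta^\star$ be a true maximizer.

*Proof of Lemma 1.* Choosing $\delta'=\delta^\star$ gives the first claim. For $s=2$, smoothness and (4) give
$$
Q(x+\delta^\star)\le Q(x)+g(x)^{\mathsf T}\widehat\delta_k+\tfrac L2r^2\le Q(x+\widehat\delta_k)+Lr^2.
$$
Now let $\beta=s-2>0$. The claimed bounds increase with the radius, so we may take $\epsilon_k=\epsilon$.

*Step 1: Representing the ball by signs.* Let $q\in[1,2]$ be conjugate to $p_k$. There is a random vector $\boldsymbol\zeta$ with $\mathbb E|\boldsymbol\zeta^{\mathsf T}v|=\|v\|_q$ for all $v$. For $q=1$, take $M$ times a uniformly chosen coordinate vector. For $q>1$, take independent symmetric $q$-stable coordinates with first absolute moment one. In both cases $\mathbb E\|\boldsymbol\zeta\|\le M$.

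The set $\{\epsilon\,\mathbb E[u(\boldsymbol\zeta)\boldsymbol\zeta]:|u|\le1\}$ is convex and compact, and its support function is $\epsilon\|\cdot\|_q$. It therefore equals $\mathcal B_k$. If the point represented by $u$ maximizes $v^{\mathsf T}\delta$ over $\mathcal B_k$, then $u(\zeta)=\operatorname{sign}(\zeta^{\mathsf T}v)$ for almost every $\zeta$ with $\zeta^{\mathsf T}v\ne0$.

*Step 2: The comparison point.* Let $\widehat u$ and $u^\star$ represent $\widehat\delta_k$ and $\delta^\star$. The first point maximizes $g(x)^{\mathsf T}\delta$. By first-order optimality, the second maximizes $g(x+\delta^\star)^{\mathsf T}\delta$.

Put $\phi_\zeta=\zeta^{\mathsf T}g/\|\zeta\|$. This function satisfies the hypotheses of Lemma 3; let $\lambda_\zeta$ be the associated quantity. For almost every $\zeta$ such that $\phi_\zeta$ has no zero in $x+\mathcal K$, Step 1 gives $\widehat u(\zeta)=u^\star(\zeta)$.

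Fix $\tau\in(0,\infty]$. Let $u'=u^\star$ where $\lambda_\zeta(x)>\tau$, and $u'=\widehat u$ elsewhere. The point $\delta'$ represented by $u'$ lies in $\mathcal B_k$, and
$$
\|\delta'-\widehat\delta_k\|\le2\epsilon\,\mathbb E_\zeta\big[\|\boldsymbol\zeta\|\,\mathbb 1\{\lambda_\zeta(x)>\tau\}\big].
$$
By the mean value theorem and (11), for some $x'\in x+\mathcal K$,
$$
\begin{aligned}
Q(x+\delta^\star)-Q(x+\delta')&=\epsilon\,\mathbb E_\zeta\big[(u^\star-u')\|\boldsymbol\zeta\|\phi_\zeta(x')\big]\\
&\le4M\epsilon^2\,\mathbb E_\zeta\big[\|\boldsymbol\zeta\|\lambda_\zeta(x)\,\mathbb 1\{\lambda_\zeta(x)\le\tau\}\big].
\end{aligned}\tag{13}
$$
Average over the sample and apply (9) conditionally on the label. Then (6) holds with
$$
b\le C\epsilon^2\tau^{-1/\beta},\qquad\eta\le C\epsilon^2\int_0^\tau\min\{1,\epsilon t^{-1/\beta}\}\,dt.
$$

*Step 3: Choosing the threshold.*

- For $\beta<1$, take $\tau=\infty$. Then $b=0$ and $\eta\le C\epsilon^{2+\beta}=C\epsilon^s$.
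- For $\beta=1$, take $\tau=\infty$ and use $\mathbb E\lambda_\zeta\le C\epsilon$ in (13). Then $b=0$ and $\eta\le C\epsilon^3$.
- For $\beta>1$, take $\tau=\epsilon^{\beta/(\beta+1)}$. Then
$$
b^2+\eta\le C\big(\epsilon^4\tau^{-2/\beta}+\epsilon^3\tau^{1-1/\beta}\big)\le C\epsilon^{4-2/(s-1)}.
$$

It remains to prove $(0,C\epsilon^3)$-accuracy when $\beta>1$. Along any unit segment, the Taylor polynomial of $\partial_j\phi_\zeta$ at an endpoint is bounded by $L+H$. Its linear coefficient is therefore at most $C$. Hence $[\partial_j\phi_\zeta]_1\le C$, and the case $\beta=1$ applies. ∎

*Proof of Lemma 2.* Smoothness gives $\ell_i(\delta)\le Q(x+\delta)\le\ell_i(\delta)+L\|\delta-c_i\|^2$. Some center lies within distance $r/m$ of $\delta^\star$. Thus
$$
Q(x+\widehat\delta_k)\ge\max_i\ell_i(\delta^\star)\ge Q(x+\delta^\star)-Lr^2/m^2.\qquad∎
$$

## Appendix C. Proofs of Theorems 1–3

Let $\kappa=\nu$, $0$, and $-L$ in Theorems 1, 2, and 3, respectively. The mean of (2) is
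$$
G_k(w)=\mathbb E\nabla_wQ_k(w;\boldsymbol x_k+\widehat\delta_k,\boldsymbol y_k).
$$

*Step 1: Two inequalities for the risk.* Take $\delta'$ from (6) at the model $v$, and use $f_k(z;x,y)\ge Q_k(z;x+\delta',y)$. Expand the right side around $v$, replace $\delta'$ by $\widehat\delta_k$ in the gradient, and average. This gives
$$
J_k(z)\ge J_k(v)+G_k(v)^{\mathsf T}(z-v)+\tfrac\kappa2\|z-v\|^2-Lb\|z-v\|-\eta.\tag{14}
$$
For each $\delta\in\mathcal B_k$, the function $Q_k(\cdot;x+\delta,y)-Q_k(\cdot;x,y)$ is $Lr$-Lipschitz. Hence so is $J_k-J_k^o$. Since $J_k^o$ is $L$-smooth and $\|G_k-\nabla J_k^o\|\le Lr$,
$$
J_k(z)\le J_k(v)+G_k(v)^{\mathsf T}(z-v)+\tfrac L2\|z-v\|^2+2Lr\|z-v\|.\tag{15}
$$

*Step 2: The centroid.* The centroid $\boldsymbol w_{c,n}=\sum_k\pi_k\boldsymbol w_{k,n}$ satisfies $\boldsymbol w_{c,n}=\boldsymbol w_{c,n-1}-\mu\sum_k\pi_k\boldsymbol q_{k,n}$. Write $\mathbb E_n$ for expectation given the past, and abbreviate
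$$
w_k=\boldsymbol w_{k,n-1},\qquad w=\boldsymbol w_{c,n-1},\qquad e^2=\sum_k\pi_k\|w_k-w\|^2.
$$
Assumptions 2 and 3 give
$$
\mathbb E_n\|\boldsymbol q_{k,n}\|^2\le C\big(1+\epsilon^2/\rho+\|\nabla J^o(w)\|^2+e^2\big).\tag{16}
$$
Apply (14) from $w_k$ to $z$ and (15) from $w_k$ to $w$, and add. Since $\sum_k\pi_k\|z-w_k\|^2=\|z-w\|^2+e^2$, we obtain
$$
\sum_k\pi_kG_k(w_k)^{\mathsf T}(z-w)\le\Gamma+\eta+Le^2+L(2r+b)e,
$$
where
$$
\Gamma=J(z)-J(w)-\tfrac\kappa2\|z-w\|^2+Lb\|z-w\|.
$$
Also, $2\mu L(2r+b)e\le e^2+C\mu\mathcal E$. Therefore, for any $z$ determined by the past,
$$
\mathbb E_n\|\boldsymbol w_{c,n}-z\|^2\le\|w-z\|^2+2\mu\Gamma+Ce^2+C\mu\mathcal E+C\mu^2\|\nabla J^o(w)\|^2.\tag{17}
$$

*Step 3: The potentials.* Fix $\alpha'\in(\alpha,2)$ and make the following choices.

| Theorem | $z$ | $\Phi(w)$ | $R(w)$ |
|---|---|---|---|
| 1 | $w^\star$ | $\Vert w-w^\star\Vert^2$ | $\alpha'\nu\,\Phi(w)$ |
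| 2 | $w^\star$ | $\Vert w-w^\star\Vert^2$ | $2(J(w)-J(w^\star))$ |
| 3 | $\widehat z(w)$ | $2\gamma(J_\gamma(w)-\inf J)$ | $\frac12\Vert w-\widehat z(w)\Vert^2$ |

In each case $\Phi(v)-\Phi(w)\le\|v-z\|^2-\|w-z\|^2$ for all $v$. We claim that
$$
2\Gamma\le-R(w)+Cb^2,\qquad\|\nabla J^o(w)\|^2\le C(1+R(w)).\tag{18}
$$
The first inequality is immediate in Theorem 2, where $b=0$. In Theorems 1 and 3, the difference $J(z)-J(w)$ is at most $-\frac\nu2\|z-w\|^2$ and $-\frac1{2\gamma}\|z-w\|^2$, respectively, and Young's inequality applies.

For the second inequality, recall that $J-J^o$ is $Lr$-Lipschitz. Optimality of $w^\star$ then gives $\|\nabla J^o(w^\star)\|\le Lr$, which settles Theorem 1. Likewise, optimality of $\widehat z=\widehat z(w)$ gives $\|\nabla J^o(\widehat z)+(\widehat z-w)/\gamma\|\le Lr$, so that
$$
\|\nabla J^o(w)\|\le Lr+(L+1/\gamma)\|\widehat z-w\|.
$$
This settles Theorem 3. It also settles Theorem 2, where $\|\widehat z-w\|^2\le2\gamma(J(w)-J(w^\star))$.

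Put $\Phi_n=\mathbb E\Phi(\boldsymbol w_{c,n})$ and $R_n=\mathbb ER(\boldsymbol w_{c,n})$. From (17) and (18),
$$
\Phi_n\le\Phi_{n-1}-\mu(1-C\mu)R_{n-1}+C\,\mathbb Ee^2+C\mu\mathcal E.\tag{19}
$$

*Step 4: The disagreement.* The stacked vector $\boldsymbol d_n=\operatorname{col}\{\boldsymbol w_{k,n}-\boldsymbol w_{c,n}\}$ obeys
$$
\boldsymbol d_n=\big((A^{\mathsf T}-\mathbb 1\pi^{\mathsf T})\otimes I\big)\boldsymbol d_{n-1}-\mu\big((A_2^{\mathsf T}-\mathbb 1\pi^{\mathsf T})\otimes I\big)\operatorname{col}\{\boldsymbol q_{k,n}\}.
$$
By primitivity, $A^{\mathsf T}-\mathbb 1\pi^{\mathsf T}$ has spectral radius below one. Choose an invertible $S$ and $t\in(0,1)$ with $\|S(A^{\mathsf T}-\mathbb 1\pi^{\mathsf T})S^{-1}\|\le t$. Let $Y_n=\mathbb E\|(S\otimes I)\boldsymbol d_n\|^2$, so that $\mathbb Ee^2\le CY_{n-1}$. Young's inequality, (16), and (18) give, for small $\mu$,
$$
Y_n\le\tfrac{1+t}2Y_{n-1}+C\mu^2R_{n-1}+C\mu\mathcal E.
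$$
Combining this with (19), the sum $Z_n=\Phi_n+C_1Y_n$ satisfies, for a large enough constant $C_1$,
$$
Z_n\le Z_{n-1}-\mu(1-C\mu)R_{n-1}-Y_{n-1}+C\mu\mathcal E.\tag{20}
$$

*Step 5: Conclusion.* In Theorem 1, inequality (20) gives $Z_n\le(1-\alpha\nu\mu)Z_{n-1}+C\mu\mathcal E$ for small $\mu$. Iterate this and use $\mathbb E\|\boldsymbol w_{k,n}-w^\star\|^2\le CZ_n$.

In the other two cases, summing (20) gives
$$
\frac1N\sum_{n=0}^{N-1}\Big(\frac{R_n}2+\frac{Y_n}\mu\Big)\le\frac{Z_0}{\mu N}+C\mathcal E.
$$
Theorem 3 follows because $R=\frac{\gamma^2}2\|\nabla J_\gamma\|^2$ and $\nabla J_\gamma$ is Lipschitz. Theorem 2 follows from
$$
J(w_k)-J(w)\le(\|\nabla J^o(w)\|+Lr)\|w_k-w\|+\tfrac L2\|w_k-w\|^2\le C\mu(1+R(w))+Ce^2/\mu.
$$
The statements on single-step training follow from Lemma 1. For intermittent training, Lemma 2 and (5) give
$$
\mathcal E\le\mu+C\epsilon^2(\mu m^M+m^{-2})\le\mu+C\epsilon^2\mu^{2/(M+2)}.\qquad∎
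$$

## Appendix D. Proof of Theorem 4

The model is scalar. The loss depends only on the first feature, which we denote by $x$. Any other features are independent and uniform on $[0,1]$.

*The instance.* Let $\varphi$ be smooth and $1$-periodic, with $\varphi(v)=-v^2/2$ for $|v|\le1/4$. Take $\nu\in(0,1]$ and $h\in[16\epsilon,1]$ with $1/h$ an integer. Put $\kappa=h^{s-2}$ and $G=\sqrt{\nu\kappa h/\epsilon}$.

Let $\boldsymbol x=h\boldsymbol i-\boldsymbol u$, where $\boldsymbol i$ is uniform on $\{1,\dots,1/h\}$ and $\boldsymbol u$ is independent and uniform on $[\epsilon/4,h/8]$. Define
$$
Q(w;x)=\tfrac\nu2w^2+h^s\varphi(x/h)+Gw\,(x-\mathbb E\boldsymbol x-\epsilon).
$$
In every case below, $G$ is bounded by a constant. Assumptions 2, 3, and 4(i) then hold with constants depending only on $s$. The feature density is at most $10$ and is supported in $[0,1]^M$. For $\bar p$, take ten times a product of unimodal cutoffs that equal one on $[0,1]$ and vanish outside $[-1/M,1+1/M]$. This gives Assumption 4(ii) with an absolute constant.

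For every sample and every $|\delta|\le\epsilon$,
$$
h^s\varphi((\boldsymbol x+\delta)/h)=-\tfrac\kappa2(\delta-\boldsymbol u)^2.\tag{21}
$$

*The limit of the algorithm.* By (21), the input derivative at the sample is $\kappa\boldsymbol u+Gw$. The iterates therefore coincide with those of single-step training on
$$
\widehat Q(w;x,y)=\tfrac\nu2w^2+\kappa yx+Gw\,(x-\mathbb E\boldsymbol x-\epsilon),
$$
with label $\boldsymbol y=\boldsymbol u$ and the same rule for ties. This loss is affine in $x$, so the attack is $(0,0)$-accurate for it. Up to a constant, its robust risk is
$$
\tfrac\nu2w^2-G\epsilon w+\epsilon\,\mathbb E|\kappa\boldsymbol u+Gw|,
$$
which is minimized at zero because $\boldsymbol u\ge\epsilon/4$. Theorem 1 gives
$$
\limsup_{n\to\infty}\mathbb E|\boldsymbol w_{k,n}|^2=O(\mu).\tag{22}
$$

*The robust model.* For $w\ge0$, the true maximizer is $\delta^\star=\min\{\epsilon,\boldsymbol u+Gw/\kappa\}$, and $J'(w)=\nu w-G\,\mathbb E(\epsilon-\delta^\star)$. Put $w_0=\kappa\epsilon/(4G)$, so that $\nu w_0=G\epsilon^2/(4h)$.

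The event $\boldsymbol u\le\epsilon/2$ has probability at least $2\epsilon/h$. On this event, $\epsilon-\delta^\star\ge\epsilon/4$ for all $w\in[0,w_0]$. Thus $J'\le-\nu w_0$ on $[0,w_0]$, and
$$
w^\star\ge w_0,\qquad J(0)-J(w^\star)\ge\nu w_0^2=\epsilon^3h^{s-3}/16.\tag{23}
$$

For (a), take $\nu=1$. Choose $1/h=\lfloor1/(16\epsilon)\rfloor$ if $s\le3$, and $1/h=\lfloor\epsilon^{-1/(s-1)}\rfloor$ if $s>3$. Then $G$ is bounded and $w_0^2\ge c\epsilon^{\theta(s)}$, so (22) and (23) give the first claim. The envelope $J_\gamma$ is $(1+\gamma)^{-1}$-strongly convex with minimizer $w^\star$. Hence $|J_\gamma'(w)|\ge|w-w^\star|/2$, which gives the second claim.

For (b), use the same instance if $s\le3$. If $s>3$, take $h=1$ and $\nu=\epsilon$, so that $G=1$. In both cases, combine (22) and (23) with $\mathbb EJ(\boldsymbol w_{k,n})\ge J(\mathbb E\boldsymbol w_{k,n})$.

For (c), set instead $h=\nu=G=1$ and $\boldsymbol u\equiv\epsilon/2$. Relation (22) still holds. Now $J'(w)=w-(\epsilon/2-w)_+$ for $w\ge0$, so $w^\star=\epsilon/4$. ∎

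## Appendix E. Proof of Theorem 5

Set
$$
m=\lceil(16N)^{1/(M+s)}\rceil,\qquad T=m^M,\qquad D=\lceil m^s\rceil,\qquad a=\epsilon^{s/2}.
$$
Then $DT\ge16N$ and $D\le2^{s+5}N^{s/(M+s)}$. Labels are uniform on $\{1,\dots,D\}$ and independent of the features.

*The family.* Let $\chi:\mathbb R^M\to[0,1]$ be smooth and radial, with a fixed profile. It equals one on the ball of radius $1/2$ and is compactly supported in the open unit ball. With $e_1$ the first coordinate vector, put
$$
\psi(u)=\chi(2u-e_1)-\chi(2u+e_1).
$$
This function is supported in the open unit ball, is bounded by one, and equals $\pm1$ within distance $1/4$ of $\pm e_1/2$.

By a volume comparison, each ball of radius $1/8$ around $\pm e_1/2$ contains $T$ points at mutual distance at least $1/(8m)$. Call these $2T$ points *candidates*, and give each the sign of its ball. The open balls of radius $1/(16m)$ around the candidates are disjoint, and on each of them $\psi$ equals the sign of the candidate.

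Let $\Lambda$ be a maximal $\epsilon/2$-separated subset of $\mathbb R^M$. For a candidate $z$, define
$$
\Psi(x)=\sum_{v\in\Lambda}\psi\Big(\frac{4(x-v)}\epsilon\Big),\qquad B_z(x)=\sum_{v\in\Lambda}\chi\Big(16m\Big[\frac{4(x-v)}\epsilon-z\Big]\Big).
$$
Choose candidates $z_1,\dots,z_D$ independently and uniformly, with signs $\vartheta_1,\dots,\vartheta_D$. Writing $w_y$ for the $y$th coordinate of $w$, set
$$
Q(w;x,y)=\tfrac12\|w\|^2+a^2\Big[\tfrac12\sin(w_y/a)\,\Psi(x)+\tfrac1DB_{z_y}(x)\Big].
$$

The Hessian in $w$ lies between $\frac12I$ and $\frac32I$. The terms in each sum over $\Lambda$ have disjoint supports. Hence the derivatives of order $i$ of $\Psi$ and $B_z$ are bounded by $C_i\epsilon^{-i}$ and $C_i(m/\epsilon)^i$, with $C_i$ independent of $M$. Since $a\le\epsilon$ and $a^2/D\le(\epsilon/m)^s$, Assumptions 2 and 4(i) follow, by interpolation when $s$ is not an integer. Finally, $\|\nabla_wQ-w\|\le1/2$ gives Assumption 3 and $\|w^\star\|\le1$.

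*The robust model.* Every set $x+\mathcal B_k$ contains a whole Euclidean ball of radius $\epsilon/4$ around some point of $\Lambda$. The inner maximum is therefore the global maximum over the input. With $v_y=\vartheta_yw_y/a$, this gives
$$
J(w)=a^2\sum_{y=1}^D\Big[\frac{v_y^2}2+\frac1D\max\Big\{\frac{\sin v_y}2+\frac1D,\ -\frac{\sin v_y}2\Big\}\Big].
$$
Each summand is convex. For $|v_y|\le1/(4D)$, its derivative is $v_y+\cos(v_y)/(2D)>0$. Hence
$$
\vartheta_yw_y^\star\le-\frac a{4D}\quad\text{for every }y.\tag{24}
$$

*Finding the signs is expensive.* Let $\boldsymbol N_y$ count the queries with label $y$. Fix $y$, the other candidates $z_{y'}$, and the random seed of the algorithm. Run the algorithm on the loss with the term $B_{z_y}$ deleted for label $y$. Stop it when it halts or attempts to exceed $T/2$ queries with that label.

Each answered query lies in the support of at most one $B_z$. So at least $T/2$ candidates of each sign are untouched by the queries with label $y$. If $z_y$ is untouched, the true run agrees with this run up to the stopping point.

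Consequently, with probability at least $1/4$ over $z_y$, the true run has $\boldsymbol N_y>T/2$, or outputs $\vartheta_y\widehat{\boldsymbol w}_y\ge0$, or never halts. The last event has overall probability zero. By Markov's inequality,
$$
\sum_{y=1}^D\mathbb P(\vartheta_y\widehat{\boldsymbol w}_y\ge0)\ge\frac D4-\frac2T\sum_y\mathbb E\boldsymbol N_y\ge\frac D4-\frac{2N}T\ge\frac D8.
$$
By (24), the mean-square error averaged over the family is at least
$$
\frac D8\cdot\frac{a^2}{16D^2}=\frac{\epsilon^s}{128D}\ge2^{-s-12}\epsilon^sN^{-s/(M+s)}.
$$
Some member of the family attains at least this average. ∎
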